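# The Best Adaptive Preconditioner Escapes a Saddle Point in Time Θ(γ^{-2/3} log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Langevin dynamics (LD) is a standard model of stochastic gradient methods. Bar, Mulayoff, Michaeli and Talmon bounded the time at which its expected loss falls below the value at a saddle point. For a preconditioner of norm at most one, their bound is at best of order $\gamma^{-1}\log n$, where $n$ is the dimension and $-\gamma$ is the smallest Hessian eigenvalue. In this work, we determine how far this can be improved under isotropic noise in high dimension. No schedule of preconditioners chosen in advance improves the order. A preconditioner that adapts to past stochastic gradients does: when the Hessian has bounded norm and trace proportional to $n$, it escapes in time $O(\gamma^{-2/3}\log n)$. Our construction stores three vectors, stays arbitrarily close to a multiple of the identity, and converts gradient noise into momentum. Finally, we prove a matching lower bound for all adaptive preconditioners.

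## Introduction

Langevin dynamics (LD) describes gradient descent with noisy gradients, and is often used to explain how neural network training leaves saddle points. Noise displaces the parameters along a direction of negative curvature, and the gradient amplifies the displacement. If the curvature is $-\gamma$, this takes time of order $\gamma^{-1}\log n$ in dimension $n$ (Chen, Du, and Tong 2020).

Many optimizers multiply the stochastic gradient by a preconditioner. Bar et al. (2024) computed the expected loss for a fixed preconditioner $G$, Hessian $H$, and noise covariance $\Sigma$. Their Proposition 4 bounds the escape time by

$$t_{\rm esc}\le \frac{\log\big(\mathrm{Tr}(\Sigma G)/\lambda_{\min}\{\Sigma G\}\big)}{2|\lambda_{\min}\{GH\}|}.\tag{1}$$

If $\Sigma=I$ and $\|G\|\le1$, the right-hand side is minimized by $G=I$. This suggests that once the noise is isotropic and the step size is fixed, preconditioning has nothing more to offer.

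In this paper, we show that this is true for preconditioners chosen in advance and false for adaptive ones. The optimal escape time of an adaptive preconditioner is $\Theta(\gamma^{-2/3}\log n)$. The acceleration is powered by the noise, which keeps the gradient large in the directions of positive curvature. A small, well-timed tilt of the preconditioner redirects part of that gradient into steady motion along the nearly flat directions.

Additionally, our lower bound shows that the Hessian trace limits the speed-up. If the mean eigenvalue is $\rho$, no preconditioner gains more than a factor of order $(\rho/\gamma)^{1/3}$ in the worst case.

## Adaptively Preconditioned Langevin Dynamics

We use the quadratic model of Bar et al. (2024), $f(\theta)=\frac12\theta^\top H\theta$, with isotropic noise. Rescaling $\theta$ sets the noise level to one. The dynamics is

$$dY_t=H\theta_t\,dt+dB_t,\qquad d\theta_t=-G_t\,dY_t,\qquad \theta_0=0,\tag{2}$$

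where $B$ is a standard Brownian motion in $\mathbb R^n$ and $dY_t$ is the stochastic gradient. For constant $G_t$, this is their Ornstein–Uhlenbeck (OU) process. Scaling up $G_t$ amounts to increasing the step size, so we bound its operator norm, denoted $\|\cdot\|$.

**Definition 1 (Preconditioners).** An *adaptive preconditioner* is a progressively measurable function of the path $(Y_s)_{s\le t}$ and an independent random seed, with symmetric values $0\preceq G_t\preceq I$. It is *non-adaptive* if it does not depend on $Y$.

There is no restriction on memory or computation, but $H$ is accessed only through $Y$. We write $\mathcal F_t$ for the information in the seed and in $Y$ up to time $t$. The law of (2) is defined from Wiener measure by Girsanov's theorem. Novikov's condition holds on short intervals because $G_t$ is bounded.

**Definition 2 (Escape time).** $t_{\rm esc}(G,H)=\inf\{t:\ \mathbb E f(\theta_s)<0\text{ for all }s>t\}$.

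Bar et al. use the first time at which the expected loss is negative. For constant $G$ the definitions agree, since their formula $\mathbb Ef(\theta_t)=\frac14\mathrm{Tr}\big(G(I-e^{-2GHt})\big)$ is concave in $t$ and vanishes at zero.

We consider the class of symmetric matrices

$$\mathcal H=\{H:\ \|H\|\le1,\ \ -\gamma\le\lambda_{\min}\{H\}\le-\gamma/2,\ \ \mathrm{Tr}\,H\ge\rho n\}.$$

Throughout, $0<\gamma\le\rho\le\frac12$, and $n\ge\gamma^{-4}$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

## Analyzing the Escape Time

In this section, we present the bounds. The proofs appear in the appendices.

Both lower bounds use one family of saddles. Let $P$ be an orthogonal projection of rank $\lceil\rho n\rceil$, and let $d\ge n/3$ be the dimension of its kernel. For a unit vector $u\in\ker P$, set

$$H_0=P+\gamma(I-P),\qquad H_u=H_0-2\gamma uu^\top\in\mathcal H.\tag{3}$$

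The loss of $H_u$ satisfies

$$f(\theta)\ge\tfrac\gamma2\big(\|\theta\|^2-2(u^\top\theta)^2\big).\tag{4}$$

Hence a negative loss requires alignment with $u$.

**Theorem 1 (Non-adaptive preconditioners).** *Every non-adaptive preconditioner satisfies*

$$\sup_{H\in\mathcal H}t_{\rm esc}(G,H)\ge\frac{\log n}{5\gamma}.$$

By (1), the choice $G=I$ escapes by time $\gamma^{-1}\log n$ on all of $\mathcal H$. It is therefore optimal among non-adaptive schedules up to a factor of five.

### The Limit of Adaptive Preconditioning

Set $\nu=(\rho\gamma^2)^{1/3}$ and $T_0=c_0\nu^{-1}\log n$, where $c_0$ is a sufficiently small absolute constant.

**Proposition 1 (Probability of alignment).** *Let $u$ be uniform on the unit sphere of $\ker P$. Run any adaptive preconditioner on $H_u$, starting from any fixed point of norm at most one. For every $t\le T_0$,*

$$\mathbb P\big((u^\top\theta_t)^2>\tfrac14\|\theta_t\|^2\big)\le8e^{-n^{1/3}}.$$

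A small probability does not settle the sign of the expected loss, because a preconditioner could keep $\theta_t$ tiny outside a rare event. The next theorem excludes this as well.

**Theorem 2 (Lower bound).** *Every adaptive preconditioner satisfies*

$$\sup_{H\in\mathcal H}t_{\rm esc}(G,H)\ge c_0\,\rho^{-1/3}\gamma^{-2/3}\log n.$$

Heuristically, the noise supplies energy at a rate of order $\rho n$, which limits the average drift speed to $\sqrt{\rho n}$. Let $a=u^\top\theta$, and let $J$ be the information gathered about $u$. A direction chosen with this information has overlap about $\sqrt{J/n}$ with $u$. Thus $\dot a\lesssim\sqrt{\rho J}$, while $\dot J\approx\gamma^2a^2$. This system grows at rate $(\rho\gamma^2)^{1/3}$.

Taking $\rho=\gamma$ shows that adaptivity gains at most a constant factor when only about $\gamma n$ eigenvalues are large. An assumption such as our trace condition is therefore necessary for acceleration.

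### Attaining the Limit

**Theorem 3 (Accelerated escape).** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le c_1\rho$, and let $\gamma$ be sufficiently small in terms of $\epsilon$. The preconditioner in Algorithm 1 satisfies $\|2G_t-I\|\le2\epsilon^2$ at all times, and for every $H\in\mathcal H$,*

$$\mathbb Ef(\theta_t)\le-n\qquad\text{for all }t\ge10\,\epsilon^{-8/3}\gamma^{-2/3}\log n.$$

Combining Theorems 2 and 3 gives our main result.

**Corollary 1 (Optimal escape time).** *For fixed $\rho$, uniformly over sufficiently small $\gamma$ and all $n\ge\gamma^{-4}$,*

$$\inf_{G\ \mathrm{adaptive}}\ \sup_{H\in\mathcal H}t_{\rm esc}(G,H)=\Theta\big(\gamma^{-2/3}\log n\big).$$

**Remark 1.** At every instant, $|\lambda_{\min}\{G_tH\}|\le\gamma$. The quantity that governs (1) thus does not govern adaptive escape. The noise is also essential: without it, no preconditioner produces an exponential growth rate above $O(\gamma)$ (Lemma 1).

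## A Preconditioner That Emulates Momentum

We would like $\theta$ to follow the momentum dynamics

$$dx=-dY-m\,dt,\qquad dm=-\omega m\,dt+k\,dY.\tag{5}$$

The term $m\,dt$ is not available in (2). Instead, we use the preconditioner to keep the tracking error $v$ small.

Let $w$ be a short moving average of stochastic gradients. Recent noise has pushed $\theta$ along $-w$, so $w$ is negatively correlated with the true gradient. The size of this correlation is proportional to the Hessian trace. Define

$$S=\frac\epsilon n\big(vw^\top+wv^\top-(v^\top w)I\big).\tag{6}$$

This symmetric matrix satisfies

$$Sv=\frac\epsilon n\|v\|^2w,\qquad \|S\|=\frac\epsilon n\|v\|\|w\|.\tag{7}$$

By the first identity, $v^\top S\,dY$ is a positive multiple of $w^\top dY$. Hence the increment $S\,dY$ tends to shrink $v$, whatever the direction of $v$.

> **Algorithm 1: Momentum by preconditioning**
>
> **Parameters:** $n,\gamma,\epsilon$.
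>
> 1. Set $\delta=\epsilon^4$, $\omega=(\delta\gamma/2)^{2/3}$, $k=\delta\sqrt\omega$, and $T=6\omega^{-1}\log n$.
> 2. Starting from $w=m=v=0$, with $S$ given by (6), evolve
> $$dw=-w\,dt+dY,\qquad dm=-\omega m\,dt+k\,dY,\qquad dv=m\,dt+S\,dY.$$
> 3. Let $\tau$ be the first time that $\|m\|=\epsilon^3\sqrt n$, $\|v\|=\epsilon\sqrt n$, $\|w\|=2\sqrt n$, or $t=T$.
> 4. Use $G_t=\frac12(I-S_t)$ before $\tau$ and $G_t=\frac12I$ afterwards.

Up to time $\tau$, the vector $x=2\theta-v$ obeys (5) exactly. The algorithm uses $O(n)$ memory, and applying $G_t$ costs $O(n)$ operations.

## Related Work

The closest results are the escape bounds of Chen, Du, and Tong (2020) and Bar et al. (2024), which concern constant preconditioners. Staib et al. (2019) showed that adaptive methods help near saddles by making the noise isotropic. Our noise is already isotropic, so the gain has a different source. Falk et al. (2026) study time- and position-dependent preconditioners for sampling. We know of no earlier improvement of the exponent of $\gamma$ by bounded preconditioning, and of no lower bound covering all adaptive preconditioners.

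Momentum is known to accelerate escape, to a rate of order $\sqrt\gamma$ with exact gradients (Jin, Netrapalli, and Jordan 2018; O'Neill and Wright 2019). Such methods are not of the form (2), and Theorem 2 shows that preconditioning cannot match their rate. The dynamics (5) is a continuous version of quasi-hyperbolic momentum (Ma and Yarats 2019).

The negative correlation between successive stochastic gradients underlies the stationarity test of Pflug (1990). Extracting directed motion from noise is the principle of Brownian ratchets, including those based on state-dependent diffusion (Büttiker 1987) and on feedback (Cao, Dinis, and Parrondo 2004).

The recursion between information and overlap in our lower bound follows an idea of Simchowitz, El Alaoui, and Recht (2018) for eigenvector queries. We couple it with an energy inequality that limits how fast the query point can move.

## Conclusions

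In this work, we determined the optimal order of the escape time of preconditioned LD in both the curvature and the dimension. It is $\gamma^{-1}\log n$ without adaptivity, and $\gamma^{-2/3}\log n$ with adaptivity when the mean Hessian eigenvalue is bounded below. The results concern the continuous-time quadratic model with isotropic noise. Our upper and lower bounds differ in their dependence on $\rho$, which we leave open.

## Appendix A. Proofs

We use the exponential martingale inequality. For a continuous local martingale $N$ with $N_0=0$, and for $\eta,\Lambda>0$,

$$\mathbb P\big(\exists t:\ N_t\ge\tfrac\eta2\langle N\rangle_t+\Lambda/\eta\big)\le e^{-\Lambda}.\tag{8}$$

We write $g=H\theta$. In A.1–A.3, the Hessian is $H_u$ with $u$ uniform, expectations include $u$, and $a_t=u^\top\theta_t$. By (4), the inequality

$$\mathbb Ea_t^2\le\tfrac12\mathbb E\|\theta_t\|^2\tag{9}$$

implies that some $H_u$ has nonnegative expected loss at time $t$, and hence escape time at least $t$.

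### A.1 Proof of Theorem 1

Condition on the seed, so that $G_t$ is deterministic. Let $\Phi_u(t,s)$ and $\Phi_0(t,s)$ be the propagators of $\dot\theta=-G_tH\theta$ for $H_u$ and $H_0$. By Itô's isometry and Lemma 1, for $s\le t$,

$$\mathbb E[a_s^2\mid u]\le\int_0^s\|\Phi_u(s,s')\|^2ds'\le t\,16^{1+\gamma t}/\gamma.$$

Let $\theta^0$ solve (2) with Hessian $H_0$ and the same noise. Then

$$\theta_t-\theta_t^0=2\gamma\int_0^t\Phi_0(t,s)G_su\,a_s\,ds,\qquad \mathbb E\|\theta^0_t\|^2=\int_0^t\|\Phi_0(t,s)G_s\|_F^2\,ds.$$

Apply Cauchy–Schwarz in $s$, average over the noise, and then use $\mathbb Euu^\top\preceq I/d$. This gives

$$\mathbb E\|\theta_t-\theta_t^0\|^2\le\frac{4\gamma t^2\,16^{1+\gamma t}}{d}\,\mathbb E\|\theta_t^0\|^2.$$

At $t=\log n/(5\gamma)$ the fraction is $O(n^{-0.19}\log^2n)$, because $\gamma^{-1}\le n^{1/4}$. Since $\theta^0$ is independent of $u$, we also have $\mathbb E(u^\top\theta_t^0)^2\le\mathbb E\|\theta_t^0\|^2/d$. The triangle inequality in $L^2$ gives (9). ∎

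### A.2 Proof of Proposition 1

Write $T=T_0$ and $\Lambda=n^{1/3}$. Since $\gamma\le\nu\le1$, we have $1\le T\le n^{1/4}\log n$.

**Information.** Let $L_s$ be the likelihood ratio on $\mathcal F_s$ of $H_u$ against $H_0$, and let $J_s=\gamma^2\int_0^sa^2$. By Girsanov's theorem,

$$\log L_s=2J_s-2\gamma\int_0^sa\,u^\top dB.$$

Let $q$ be any $\mathcal F_s$-measurable vector of norm at most one. Then

$$\mathbb E\exp\big(\tfrac d4(u^\top q)^2-\log L_s\big)\le\sqrt2.\tag{10}$$

Indeed, dividing by $L_s$ changes the law to one under which $u$ is independent of $q$. The even moments of $\sqrt d\,u^\top q$ are then at most those of a standard Gaussian.

The vector $b_s=G_sH_0\theta_s$ is $\mathcal F_s$-measurable. Let a hat denote normalization to unit length, with $\hat0=0$, and put

$$\xi_s=\big(\tfrac d4(u^\top\hat b_s)^2-\log L_s\big)_+.$$

With probability at least $1-8e^{-\Lambda}$, the following hold, the first three for all $s\le T$:

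1. $\log L_s\le4J_s+\Lambda$.
2. $-\int_0^sg^\top G\,dB\le\frac12\int_0^s\|Gg\|^2+\Lambda$.
3. $|\int_0^su^\top G\,dB|\le\sqrt{2T\Lambda}$.
4. $\int_0^T\xi_s\,ds\le T\Lambda$.
5. $\frac d4(u^\top\hat\theta_t)^2\le\log L_t+\Lambda$.

Items 1–3 follow from (8). Jensen's inequality and (10) give $\mathbb E\exp(T^{-1}\int_0^T\xi)\le1+\sqrt2$, which yields item 4. Item 5 follows from (10). We work on this event, and let $s_*$ be the first time that $a_s^2=n$, capped at $T$.

**Energy.** Itô's formula gives

$$df=-g^\top Gg\,ds-g^\top G\,dB+\tfrac12\mathrm{Tr}(GH_uG)\,ds.$$

Here $g^\top Gg\ge\|Gg\|^2$ and $\mathrm{Tr}(GH_uG)\le\mathrm{Tr}\,H_0\le3\rho n$. Also, $f(\theta_0)\le\frac12$, and $f(\theta_{s_*})\ge-\gamma n/2$ by (4). Item 2 therefore gives

$$\int_0^{s_*}\|Gg\|^2\le1+\gamma n+3\rho nT+2\Lambda\le C\rho nT.$$

Since $b=Gg+2\gamma aGu$, the quantity $\beta_s=\|b_s\|/\sqrt d$ satisfies

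$$\int_0^{s_*}\beta^2\le C\rho T.\tag{11}$$

**Growth.** The overlap obeys

$$da=(-u^\top b+2\gamma a\,u^\top Gu)\,ds-u^\top G\,dB.$$

Item 1 gives $|u^\top b|\le4\beta\sqrt J+2\beta\sqrt{\xi+\Lambda}$. By items 3 and 4, (11), and Cauchy–Schwarz, for $s\le s_*$,

$$|a_s|\le X_s:=CT\sqrt\Lambda+\int_0^s\big(4\beta\sqrt J+2\gamma|a|\big).$$

Set $\kappa=\nu/\gamma^2\ge1$ and $V=X^2+\kappa J$. Then

$$V'\le8\beta X\sqrt J+(4\gamma+\nu)X^2\le\big(4\beta/\sqrt\kappa+5\nu\big)V.$$

By (11), $\int_0^{s_*}\beta/\sqrt\kappa\le CT\sqrt{\rho/\kappa}=C\nu T$. For small $c_0$ and large $n$, Grönwall's inequality gives

$$V_{s_*}\le CT^2\Lambda e^{C\nu T}\le Cn^{5/6+Cc_0}\log^2n\le n^{0.9}.$$

Hence $s_*=T$ and $J_T\le n^{0.9}$. Items 1 and 5 now give $(u^\top\hat\theta_t)^2\le\frac4d(4n^{0.9}+2\Lambda)\le\frac14$. ∎

### A.3 Proof of Theorem 2

We prove (9) at $t=T_0$. The likelihood ratio has the form $\log L_s=u^\top M_su$, with the observable matrix

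$$M_s=-2\gamma\int_0^s\theta\,(dY-H_0\theta\,ds')^\top-2\gamma^2\int_0^s\theta\theta^\top ds'.$$

Let $\sigma$ be the first time that $\|\theta\|$ or $\|M\|_F$ reaches one. Given $\mathcal F_{\sigma\wedge t}$, the posterior density of $u$ relative to the uniform law is at most $e^2$. Consequently,

$$\mathbb E[a_t^2;\sigma>t]\le\frac{e^2}d\,\mathbb E\|\theta_t\|^2.\tag{12}$$

On $\{\sigma\le t\}$, condition on $\mathcal F_\sigma$. The continuation is an adaptive preconditioner started at a point of norm at most one. By Proposition 1 and the posterior bound, the event $a_t^2>\frac14\|\theta_t\|^2$ has conditional probability at most $8e^{2-\Lambda}$.

The drift of $(n+\|\theta\|^2)^2$ is at most eight times its value, so $\mathbb E[\|\theta_t\|^4\mid\mathcal F_\sigma]\le(n+1)^2e^{8t}$. By Cauchy–Schwarz,

$$\mathbb E[a_t^2;\sigma\le t]\le\tfrac14\mathbb E\|\theta_t\|^2+Cn\,e^{4t-\Lambda/2}\,\mathbb P(\sigma\le t).\tag{13}$$

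It remains to compare $\mathbb P(\sigma\le t)$ with $\mathbb E\|\theta_t\|^2$. Since $\|GH\|\le1$, the process $e^{2s}\|\theta_s\|^2$ is a submartingale. Thus $\mathbb E\|\theta_s\|^2\le e^{2t}\mathbb E\|\theta_t\|^2$ for every stopping time $s\le t$.

The martingale part of $M$ is $-2\gamma\int\theta\,dB^\top$. Before $\sigma$, its drift has Frobenius norm at most $C\|\theta\|$. Hence $\mathbb E\|M_{\sigma\wedge t}\|_F^2\le C(n+t)\int_0^t\mathbb E\|\theta_s\|^2ds$, and

$$\mathbb P(\sigma\le t)\le\mathbb E\|\theta_{\sigma\wedge t}\|^2+\mathbb E\|M_{\sigma\wedge t}\|_F^2\le Cn^2e^{2t}\,\mathbb E\|\theta_t\|^2.$$

Together with (12) and (13), this yields

$$\mathbb Ea_t^2\le\big(\tfrac14+e^2/d+Cn^3e^{6t-\Lambda/2}\big)\mathbb E\|\theta_t\|^2.$$

Since $t\le n^{1/4}\log n$ and $\Lambda=n^{1/3}$, (9) follows for large $n$. ∎

### A.4 Proof of Theorem 3

By (7) and the definition of $\tau$, we have $\|S\|\le2\epsilon^2$ up to time $\tau$. This proves the bound on $G_t$.

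Rename $2\theta,H/2,\gamma/2,\rho/2$ as $\theta,H,\gamma,\rho$. This leaves $Y$ unchanged and doubles the loss. Now $\theta=x+v$ up to time $\tau$, where $x$ obeys (5), and

$$k\gamma=\omega^2,\qquad k^2/\omega=\delta^2.$$

We write $o(1)$ for quantities that vanish as $\gamma\to0$ with $\epsilon$ fixed, uniformly in $n$ and $H$. In particular, $k$, $\omega/k$, $\gamma/\omega$, and $T/\sqrt n$ are all $o(1)$.

We work in an eigenbasis of $H$, and write $H=H_+-H_-$ for its decomposition into positive and negative parts. In a coordinate with eigenvalue $\lambda$,

$$dY=\lambda x\,dt+d\zeta,\qquad d\zeta=\lambda v\,dt+dB.$$

Thus (5) is a linear system with input $d\zeta$.

**Step 1: The linear system.** For $\lambda\ge0$, let $\bar k=k+\omega$ and let $h$ be as in Lemma 2. Solving (5) gives the convolutions

$$x=-(h'+\bar kh)*d\zeta,\qquad m=kh'*d\zeta.\tag{14}$$

For $\lambda=-\ell<0$, let $\phi>0>\psi$ be the roots of $r^2+(\omega+\ell)r-k\ell=0$. Substitution shows that for either root,

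$$d(m+rx)=-(\omega+r)(m+rx)\,dt+(k-r)\,d\zeta.\tag{15}$$

From $\phi=k\ell/(\omega+\ell+\phi)$ we obtain

$$\frac{k\ell}{3\omega}\le\phi\le\frac{k\ell}\omega\le\omega,\qquad\psi=-(\omega+\ell+\phi).\tag{16}$$

Set $\phi=0$ when $\lambda\ge0$, and define the vector $z=m+\phi(H)x$. Let $z^0$ and $x^0$ be the responses of $z$ and $x$ to the input $dB$ alone.

Lemma 2 bounds the response to $v$ in the nonnegative coordinates. In the negative coordinates, the kernel from $v$ to $z$ is at most $k\gamma e^{-\omega t}$ in absolute value, by (15). Since $\|v\|\le\epsilon\sqrt n$, we have almost surely, for all $t\le\tau$,

$$\|H_+^{1/2}(x-x^0)\|\le C\epsilon\sqrt n,\qquad\|z-z^0\|=o(\sqrt n).\tag{17}$$

Itô's isometry, Lemma 2, and (15) give, in every coordinate,

$$\mathbb E(z^0)^2\le\delta^2/2,\qquad\mathbb E\,k\lambda_+(x^0)^2\le\delta^2.\tag{18}$$

**Step 2: The correlation between $w$ and $g$.** Define Gaussian processes, starting at zero, by

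$$d\bar x=-H_+\bar x\,dt-dB,\qquad\bar g=H_+\bar x,\qquad d\bar w=(-\bar w+\bar g)\,dt+dB.$$

In each coordinate, $\lambda_+\mathbb E\bar x^2\le\frac12$. Therefore

$$\tfrac d{dt}\mathbb E\bar x\bar w\le-(1+\lambda_+)\mathbb E\bar x\bar w-\tfrac12,\qquad\text{so}\qquad\mathbb E\bar x\bar w\le-\tfrac14(1-e^{-2t}).$$

In particular, $\mathbb E\bar g\bar w\le0$, which gives $\mathbb E\bar w^2\le\frac12$. Also, $\mathbb E\bar g^2\le\frac12$.

The vector $\Delta=H_+x^0-\bar g$ has coordinates $-\lambda_+\int_0^te^{-\lambda_+(t-s)}z^0_s\,ds$. By (18), each has variance at most $\delta^2/2$.

The coordinates of $z^0,\Delta,\bar g,\bar w$, and $\sqrt kH_+^{1/2}x^0$ satisfy the assumptions of Lemma 3. Indeed, their drifts are linear combinations of $z^0,\Delta,\bar g,\bar w$ with bounded coefficients. Hence, with probability $1-o(1)$, for all $t\le T$,

$$\|z^0\|,\|\Delta\|\le\delta\sqrt n,\qquad\|\bar g\|,\|\bar w\|\le\sqrt n,\qquad\frac{\bar w^\top\bar g}n\le-\frac\rho4(1-e^{-2t})+\epsilon.$$

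Call this event $\mathcal G$. On $\mathcal G$, for $t\le\tau$, (17) gives $\|z\|\le2\delta\sqrt n$. By (16),

$$\|H_-x\|\le\frac{3\omega}k\|z-m\|=o(\sqrt n).$$

Since $g-\bar g=Hv+H_+(x-x^0)+\Delta-H_-x$, we obtain $\|g-\bar g\|\le C\epsilon\sqrt n$. The same bound holds for $w-\bar w$, which is the convolution of $g-\bar g$ with $e^{-t}$. For small $c_1$, it follows that

$$\|g\|,\|w\|<2\sqrt n,\qquad\frac{w^\top g}n\le-\frac\rho4(1-e^{-2t})+C\epsilon.\tag{19}$$

**Step 3: The tracking error stays small.** Let $R=\|v\|^2/n$. By (7) and Itô's formula,

$$dR=\frac1n\big(2v^\top m+2\epsilon R\,w^\top g+\|S\|_F^2\big)dt+dN,\qquad dN=\frac{2\epsilon R}n\,w^\top dB.$$

We have $\langle N\rangle_\tau\le CT/n=o(1)$. We may therefore add the condition $\sup_{t\le\tau}|N_t|\le\epsilon^4$ to $\mathcal G$.

By (19), the drift of $R$ on $\mathcal G$ is at most

$$C\epsilon^4-\tfrac12\epsilon\rho(1-e^{-2t})R.$$

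For small $c_1$, this gives $R<\epsilon^2/2$ up to time one. After time one, the drift is negative whenever $R\ge\epsilon^2/2$. Thus $R\le\epsilon^2/2+2\epsilon^4<\epsilon^2$ up to $\tau$. On $\mathcal G$, neither $v$ nor $w$ triggers the stopping rule.

**Step 4: The momentum reaches its threshold.** We bound the probability of $\mathcal G\cap\{\tau=T\}$. Fix a coordinate $i$ with eigenvalue $-\ell\le-\gamma/2$, and set $y=m_i+\psi x_i$. By (15) and (16),

$$dy=\mu y\,dt+\tilde k\,(dB_i-\ell v_i\,dt),\qquad\mu=\ell+\phi\in[\omega/6,2\omega],\quad\tilde k=k-\psi\in[k,4k].$$

Solving for $m_i$ and $x_i$ gives $|m_i|\le|y|+|z_i|$ and $|x_i|\le(|y|+|z_i|)/\omega$.

Work on $\mathcal G\cap\{\tau=T\}$. Since $\phi x_i=z_i-m_i$ and $|\psi|\le18\phi$, we have $|y_T|\le C\sqrt n$. Solving backwards from time $T$,

$$y_t=e^{-\mu(T-t)}y_T-y^0_t+\tilde k\ell\int_t^Te^{-\mu(s-t)}v_i\,ds,\qquad y_t^0=\tilde k\int_t^Te^{-\mu(s-t)}dB_i.\tag{20}$$

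Define the norm $[F]=\big(\mu\int_0^Te^{-\mu t}F_t^2\,dt\big)^{1/2}$. Apply Young's convolution inequality to (20), to (15), and to the equation for $w_i-\bar w_i$. Using $\mu T\ge\log n$, we get

$$[y]\le C+[y^0]+C\omega[v_i],\qquad[z_i]\le[z_i^0]+\omega[v_i],\qquad[w_i]\le[\bar w_i]+\gamma[\theta_i].$$

The processes $y^0,z_i^0,\bar w_i$ have bounded variances. By Markov's inequality, their norms are at most $C$ outside an event of probability $0.01$. Since $\theta_i=x_i+v_i$, the function $F=|m_i|+|w_i|+\gamma|\theta_i|$ then satisfies

$$[F]\le C+o(1)[v_i].\tag{21}$$

Next, (6) gives

$$dv_i=\Big(m_i+\frac\epsilon n(w^\top g)v_i+\frac\epsilon n(v^\top g)w_i+\frac\epsilon n(v^\top w)\ell\theta_i\Big)dt+dW,$$

where $dW=(S\,dB)_i$ and $d\langle W\rangle\le dt$. Put $\alpha=\epsilon\rho/5$. By (19), the coefficient of $v_i$ is at most $-\alpha+\frac12e^{-2t}$. The other drift terms sum to at most $F$ in absolute value.

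Let $\chi_t=\exp(-\mu t-\int_0^te^{-2s}ds)$, which lies between $\frac12e^{-\mu t}$ and $e^{-\mu t}$. Then

$$d(\chi v_i^2)\le\chi\big(-\tfrac32\alpha v_i^2+\tfrac2\alpha F^2+1\big)dt+2\chi v_i\,dW.$$

By (8) with $\eta=\alpha/4$, outside another event of probability $0.01$, the integral of the last term is at most $\frac\alpha2\int\chi v_i^2+20/\alpha$. Integrating gives $[v_i]\le\frac C\alpha([F]+1)$. With (21), this yields $[v_i]\le C/\alpha$.

Now evaluate (20) at $t=0$, where $y_0=0$:

$$|y_0^0|\le Cn^{-1/2}+C\omega[v_i]=o(1).$$

The unconditional law of $y_0^0$ is Gaussian with variance at least $\delta^2/8$, so this inequality has probability $o(1)$. Therefore $\mathbb P(\mathcal G\cap\{\tau=T\})\le0.02+o(1)$. By Step 3, with probability at least $0.9$, the event $\mathcal G$ holds and $\|m_\tau\|=\epsilon^3\sqrt n$.

**Step 5: The loss.** On this last event, $\|\phi(H)x_\tau\|=\|z_\tau-m_\tau\|\ge\epsilon^3\sqrt n/2$. By (16), $\phi\le\sqrt{k\ell}$ in every negative coordinate. Thus $\|H_-^{1/2}x_\tau\|\ge\frac12\epsilon^3\sqrt{n/k}$. Since $\|v_\tau\|=o(\sqrt{n/k})$, we obtain

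$$\mathbb E\|H_-^{1/2}\theta_\tau\|^2\ge\frac{\epsilon^6n}{10k}.$$

For the positive part, (17), (18), and Lemma 3 give

$$\mathbb E\|H_+^{1/2}\theta_\tau\|^2\le2\,\mathbb E\sup_{t\le T}\|H_+^{1/2}x_t^0\|^2+Cn\le\big(2\epsilon^8+o(1)\big)\frac nk.$$

After $\tau$, each coordinate is an OU process. For either sign of $\lambda$,

$$\mathbb E[\lambda\theta_{\tau+s}^2\mid\mathcal F_\tau]=e^{-2\lambda s}\lambda\theta_\tau^2+\tfrac12(1-e^{-2\lambda s})\le\lambda\theta_\tau^2+\tfrac12.$$

Hence, for all $t\ge T$ and sufficiently small $\gamma$,

$$2\,\mathbb Ef(\theta_t)\le\Big(2\epsilon^8-\frac{\epsilon^6}{10}+o(1)\Big)\frac nk\le-4n.$$

Undoing the rescaling gives $\mathbb Ef(\theta_t)\le-n$. In the original parameters, $T\le10\epsilon^{-8/3}\gamma^{-2/3}\log n$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 1.** *Suppose $-\gamma I\preceq H\preceq I$, $0\preceq G_t\preceq I$, and $\dot\theta=-G_tH\theta$. Then $\|\theta_t\|\le4^{1+\gamma t}\gamma^{-1/2}\|\theta_0\|$.*

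*Proof.* Normalize $\|\theta_0\|=1$. Since $G^2\preceq G$,

$$\int_0^t\|\dot\theta\|^2\le f(\theta_0)-f(\theta_t)\le\tfrac12\big(1+\gamma\|\theta_t\|^2\big).$$

For $0\le t-s\le1/(2\gamma)$, Cauchy–Schwarz gives $\|\theta_t\|\le\|\theta_s\|+\frac12\gamma^{-1/2}+\frac12\|\theta_t\|$. So $\|\theta\|+\gamma^{-1/2}$ at most doubles over each such interval. ∎

**Lemma 2.** *Let $k^2\le\omega\le k\le\frac14$ and $\bar k=k+\omega$. For $\lambda\in[0,1]$, put $p=\omega+\lambda$ and $q=\bar k\lambda$. Let $h$ solve $h''+ph'+qh=0$ with $h(0)=0$ and $h'(0)=1$. Then*

$$\int_0^\infty h'^2\le\frac1{2\omega},\qquad\int_0^\infty\lambda(h'+\bar kh)^2\le\frac k\omega,$$

$$\int_0^\infty\sup_\lambda\lambda^{3/2}|h'+\bar kh|\le C,\qquad\int_0^\infty\sup_\lambda\lambda|h'|\le C\log\frac1k.$$

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$. Multiplying the equation by $h'$ and by $h$ and integrating gives $\int h'^2=\int qh^2=1/(2p)$. Since $\int hh'=0$, the second integral in the statement equals $(\lambda+\bar k)/(2p)\le k/\omega$.

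For the last two bounds, first suppose $p^2\le8q$. The function $V=h'^2+qh^2+\frac p4hh'$ is within a factor of two of $h'^2+qh^2$, and $V'\le-\frac p8(h'^2+qh^2)$. Hence $|h'|+\sqrt q|h|\le Ce^{-cpt}$. With $A(t)=e^{-c\omega t}/(1+t)$, it follows that

$$\lambda|h'|\le CA(t),\qquad\lambda^{3/2}|h'|\le C(1+t)^{-3/2},\qquad\lambda^{3/2}\bar k|h|\le C\sqrt k\,A(t).$$

These bounds suffice, because $\int A\le C\log(1/k)$.

Now suppose $p^2>8q$. The characteristic roots are $-r$ and $-r'$, with $r'-r\ge p/2$ and $q/p\le r\le2q/p$. Moreover,

$$0\le h\le2e^{-rt}/p,\qquad h'=e^{-r't}-rh.$$

The term $e^{-r't}\le e^{-pt/2}$ is bounded as in the first case. Put $s=\lambda/p\le1$, so that $\lambda\le2s$ and $\bar ks\le r\le2\bar ks$. The remaining terms satisfy

$$\lambda rh+\lambda^{3/2}\bar kh\le C\bar ks^{3/2}e^{-\bar kst}\le C\bar k(1+\bar kt)^{-3/2}.$$

The right-hand side does not depend on $\lambda$, and its integral is at most $C$. ∎

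**Lemma 3.** *Let $(U_i,V_i)$, $i\le n$, be independent pairs of Itô processes starting at zero. Suppose their values and drifts are centered Gaussian with variance at most $C$, and their diffusion coefficients are bounded by $C$. Then $Z=\sum_iU_iV_i$ satisfies, for $T\ge1$,*

$$\mathbb E\sup_{t\le T}|Z_t-\mathbb EZ_t|\le C'T\sqrt n.$$

*Proof.* By Itô's formula, $Z_t-\mathbb EZ_t=\int_0^tD_s\,ds+N_t$. Here $D_s$ is a sum of $n$ independent centered variables of bounded variance, and $N$ is a martingale with $\mathbb E\langle N\rangle_T=O(nT)$. Thus $\mathbb E\int_0^T|D_s|\,ds=O(T\sqrt n)$. Doob's inequality gives $\mathbb E\sup_{t\le T}|N_t|=O(\sqrt{nT})$. ∎
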